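\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exm}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\qn}[1]{\langle #1\rangle}
\DeclareMathOperator{\ord}{ord}

\title{Conditional specifications with arbitrary thinning operators for multivariate count variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract}: We study count vectors in which each coordinate, given the others, is the sum of an innovation and of independent contributions from the other coordinates. Lu and Sun (2025) found the compatible models when the contributions are i.i.d.\ random sums or random coefficient binomial thinnings. We let the law of a contribution depend arbitrarily on the conditioning count, requiring only that a zero count contributes nothing. No moments or linearity are assumed, and any interaction graph is allowed. On three or more connected sites, every solution with full support is a negative multinomial vector whose coordinates are multiplied by integers and completed by independent remainders. In particular, no thinning operator yields such a solution on a lattice. For random sums we also replace full support by non-singularity, which brings out new solutions. Finally, we settle the existence problem that Lu and Sun left open for bivariate linear conditional expectations.

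\section{Introduction}

This paper is about the compatibility of conditional models for a count vector $X=(X_1,\dots,X_n)$. Such a model prescribes, at each site $i$, the distribution of $X_i$ given the vector $X_{-i}$ of the remaining coordinates [see \citet{besag} and \citet{arnold}]. A \emph{solution} is a joint distribution on $\N^n$ with these conditionals. A natural way to obtain positive dependence is to borrow the thinning operators of count time series, and to postulate that
\begin{equation}\label{model}
X_i\mid X_{-i}=x_{-i}\quad =_{(d)}\quad \epsilon_i+\sum_{j\ne i}T_{ij}(x_j),\qquad i=1,\dots,n,
\end{equation}
where the terms on the right are independent count variables and $T_{ij}(0)=0$. We impose no relation between the laws of $T_{ij}(1),T_{ij}(2),\dots$, and call \eqref{model} the \emph{general thinning model}. Two sites are neighbors, written $i\sim j$, unless $T_{ij}(k)=T_{ji}(k)=0$ a.s.\ for all $k$. This defines the \emph{interaction graph}.

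Binomial, generalized binomial, random coefficient and negative binomial thinnings have all been used for spatial counts [see the survey of \citet{survey}], and all are allowed in \eqref{model}. When $T_{ij}(k)$ is a sum of $k$ i.i.d.\ variables, we get the \emph{compound autoregressive model}
\begin{equation}\label{car}
\E[u^{X_i}\mid X_{-i}]=H_i(u)\prod_{j\ne i}A_{ij}(u)^{X_j},
\end{equation}
where $H_i$ and $A_{ij}$ are probability generating functions (pgf's).

The closest work is \citet{lusun}, which builds on results of \citet{darolles} and \citet{gl} for stationary Markov chains. Their Theorem 2 solves \eqref{car} for $n=2$, assuming full support and finite moments of all orders. From it they deduce that, for $n\ge3$ and a complete graph, only the Poisson-gamma mixture remains (their Theorem 3 and Remark 5). A separate bivariate analysis rules out random coefficient thinning in dimension three (their Theorems 4 and 5). These results leave open whether a better choice of operator would give a flexible spatial model. Their method does not apply to \eqref{model}, whose bivariate solutions form an infinite-dimensional family. Our results are the following.

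\medskip
\noindent $i)$ For $n\ge3$ and a connected graph, we find all the solutions of \eqref{model} with support $\N^n$. The graph must be complete, and $X$ is negative multinomial up to integer factors and independent remainders. The form of the operator and the existence of moments thus become conclusions.

\noindent $ii)$ For model \eqref{car}, in every dimension and on every graph, we find all the solutions that are not concentrated on a hyperplane, up to the origin and unit of each coordinate. No moment assumption and no further support assumption is needed.

\noindent $iii)$ Given $a,b,c,d>0$, the equations $\E[Y\mid X]=aX+b$ and $\E[X\mid Y]=cY+d$ have a solution with support $\N^2$ and finite variances if and only if $ac<1$.
\medskip

Section 2 derives constraints on the graph. Sections 3, 4 and 5 establish $i)$, $ii)$ and $iii)$, respectively, and Section 6 offers some closing comments. The longer proofs are gathered in the Appendix.

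\section{Preliminaries: constraints on the interaction graph}

For a power series $F$, let $[u^x]F$ be the coefficient of $u^x$ and $\ord F$ the least exponent with a non-zero coefficient, with $\ord 0=\infty$. Let $e_1,\dots,e_n$ be the unit vectors.

In this section, $X$ is a solution of \eqref{model} with support $\N^n$, and $p(x)=\PP[X=x]/\PP[X=0]$. Every term in \eqref{model} then vanishes with positive probability, so we can define
\[
B_i(u)=\sum_{k\ge0} b_i(k)u^k=\frac{\E[u^{\epsilon_i}]}{\PP[\epsilon_i=0]},\qquad
S_{ij,k}(u)=\frac{\E[u^{T_{ij}(k)}]}{\PP[T_{ij}(k)=0]}-1 .
\]
Here $b_i(k)=p(ke_i)>0$. The series $S_{ij,k}$ has non-negative coefficients and no constant term, and $S_{ij,0}=0$. Model \eqref{model} reads
\begin{equation}\label{basic}
p(x)=p(x-x_ie_i)\,[u^{x_i}]\Big(B_i\prod_{j\ne i}(1+S_{ij,x_j})\Big).
\end{equation}
Filling in the coordinates one at a time, as in \citet{brook} and \citet{besag}, gives
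\begin{equation}\label{brookeq}
p(x)=\prod_{i=1}^n[u^{x_i}]\Big(B_i\prod_{j<i}(1+S_{ij,x_j})\Big).
\end{equation}
Hence there is at most one solution with full support, and the connected components of the graph are independent. It therefore suffices to study connected graphs.

For $x,y\in\N$, we measure the interaction between two sites by
\begin{equation}\label{h}
h_{ij}(x,y):=\frac{p(xe_i+ye_j)}{b_i(x)b_j(y)}-1=\frac{[u^x](B_iS_{ij,y})}{b_i(x)}\ \ge0 .
\end{equation}
Since $h_{ij}(x,y)=h_{ji}(y,x)$, we have
\begin{equation}\label{up}
h_{ij}(x,y)>0\iff x\ge\ord S_{ij,y}\iff y\ge\ord S_{ji,x}.
\end{equation}
Thus positivity of $h_{ij}$ is preserved when either argument increases, and $i\sim j$ if and only if $h_{ij}\not\equiv0$.

Now give three sites $1,2,3$ the values $x,y,z$ and all other sites the value $0$, and write $p(x,y,z)$ for the corresponding value of $p$. Abbreviate $h_{12}=h_{12}(x,y)$, $h_{13}=h_{13}(x,z)$, $h_{23}=h_{23}(y,z)$, and set
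\[
g_3=\frac{[u^z](B_3S_{31,x}S_{32,y})}{b_3(z)}\ge0,\qquad
g_2=\frac{[u^y](B_2S_{21,x}S_{23,z})}{b_2(y)}\ge0 .
\]
Applying \eqref{basic} at site 3 and at site 2, we get
\begin{equation}\label{twoways}
\frac{p(x,y,z)}{b_1(x)b_2(y)b_3(z)}=(1+h_{12})(1+h_{13}+h_{23}+g_3)=(1+h_{13})(1+h_{12}+h_{23}+g_2).
\end{equation}
Subtracting $(1+h_{12})(1+h_{13})(1+h_{23})$ leaves
\begin{equation}\label{key}
(1+h_{12})(g_3-h_{13}h_{23})=(1+h_{13})(g_2-h_{12}h_{23}).
\end{equation}

\begin{lm}\label{triangle}
If $1\sim3$ and $2\sim3$, then $1\sim2$. Moreover, there are integers $d_1,d_2,d_3\ge1$ such that, for distinct $i,j\in\{1,2,3\}$,
\[
h_{ij}(x,y)>0\iff x\ge d_i\ \text{ and }\ y\ge d_j .
\]
Equivalently, $S_{ij,y}=0$ for $y<d_j$, and $\ord S_{ij,y}=d_i$ for $y\ge d_j$.
\end{lm}

\begin{proof}
For $i\sim j$, let $d_{ij}\ge1$ be the least $x$ such that $h_{ij}(x,\cdot)\not\equiv0$, that is, such that $S_{ji,x}\ne0$. Take $x=d_{13}$, $y=d_{23}$ and $z=\max(\ord S_{31,x},\ord S_{32,y})$. By \eqref{up}, $h_{13}h_{23}>0$. Also $g_3=0$, because $z$ is smaller than the sum of the two orders. The left side of \eqref{key} is therefore negative, which forces $h_{12}(d_{13},d_{23})>0$. Hence $1\sim2$ and $d_{12}\le d_{13}$.

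The three sites now play symmetric roles. So $d_{12}=d_{13}=:d_1$, the integers $d_2,d_3$ are defined likewise, and $h_{ij}(d_i,d_j)>0$. The claim follows from \eqref{up}.
\end{proof}

\begin{cor}\label{lattice}
Consider model \eqref{model} on a countable set of sites, each with finitely many neighbors. If it has a solution under which every configuration of finitely many sites has positive probability, then every connected component of the graph is finite and complete.
\end{cor}

\begin{proof}
Let $1\sim3\sim2$, and condition on the event that all the other neighbors of these three sites are zero. The conditional law of $(X_1,X_2,X_3)$ has full support and solves the three-site model. By Lemma \ref{triangle}, $1\sim2$. Components are thus complete, and hence finite.
\end{proof}

\begin{rem}
Full support is automatic for the usual operators. Suppose that $0<\PP[\epsilon_i=0]<1$ and $\PP[T_{ij}(k)=0]>0$ for all $i,j,k$, and that each $i$ has a neighbor $j$ with $\PP[T_{ij}(k)=1]>0$ for all $k\ge1$. Let $E_i$ be the support of $\epsilon_i$. Site $i$ can take any value in $E_i$, whatever the other values are. Resetting its neighbors to zero shows that it takes no other value. The last assumption then gives $E_i+1\subset E_i$, so $E_i=\N$.

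\citet[Remark 4.1]{survey} point out that no existence proof is available for the multilateral integer autoregressive field of \citet{karlis} on $\mathbb Z^2$. Suppose its defining equations are read as full conditionals, as is done when the field is simulated by Gibbs sampling. Then, for innovations as above, the field does not exist unless all its coefficients vanish. Corollary \ref{lattice} shows that changing the operator does not help. It does not concern unilateral models, which condition on a ``past'' only.
\end{rem}

We close this section with a family of solutions. Let $NB(\delta,\theta)$ be the law with pgf $[(1-\theta)/(1-\theta u)]^\delta$, which is the point mass at $0$ if $\delta=0$. Let $(\delta)_k=\delta(\delta+1)\cdots(\delta+k-1)$.

\begin{exm}[Negative multinomial with remainders]\label{nm}
Let $\delta>0$, $\theta_i>0$ and $\sum_i\theta_i<1$. Let $N$ be negative multinomial:
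\[
\PP[N=k]=\Big(1-\sum_i\theta_i\Big)^{\delta}(\delta)_{k_1+\dots+k_n}\prod_i\frac{\theta_i^{k_i}}{k_i!},\qquad k\in\N^n .
\]
This is the Poisson-gamma mixture. Take integers $d_i\ge1$ and variables $R_i$ with support $\{0,\dots,d_i-1\}$, such that $N,R_1,\dots,R_n$ are independent. Set
\[
X_i=d_iN_i+R_i .
\]
Then $N_j=\lfloor X_j/d_j\rfloor$, and $N_i$ given $X_{-i}$ is $NB(\delta+\sum_{j\ne i}N_j,\theta_i)$. So $X$ has full support and solves \eqref{model} with
\begin{equation}\label{operators}
\epsilon_i=_{(d)}d_i\,NB(\delta,\theta_i)+R_i,\qquad T_{ij}(k)=_{(d)}d_i\,NB\big(\lfloor k/d_j\rfloor,\theta_i\big),
\end{equation}
where the two terms of $\epsilon_i$ are independent.
\end{exm}

\section{Characterization of solutions to the general thinning model}

Our main result is that Example \ref{nm} exhausts the possibilities.

\begin{thm}\label{main}
Let $n\ge3$ and let the interaction graph be connected. Model \eqref{model} has a solution with support $\N^n$ if and only if \eqref{operators} holds for all $i\ne j$ and all $k$, for some $\delta,\theta_i,d_i,R_i$ as in Example \ref{nm}. The solution is then the distribution of that example.
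\end{thm}

\begin{proof}
The proof is in Appendix \ref{app1}.
\end{proof}

\begin{cor}
Let $X$ be a solution as in Theorem \ref{main}.

\noindent $i)$ $X$ has finite moments of all orders.

\noindent $ii)$ If $T_{ij}(1)$ is not a.s.\ zero whenever $i\sim j$, then $X$ is negative multinomial. This holds in particular if the conditional expectations are linear.

\noindent $iii)$ No non-zero $T_{ij}(k)$ is bounded or Poisson.
\end{cor}

\begin{proof}
All three claims are read off Example \ref{nm}. In $ii)$, each of the two assumptions forces $d_j=1$ for all $j$.
\end{proof}

In the full support setting of \citet{lusun}, part $ii)$ contains their Theorem 3 and Remark 5. Part $iii)$ contains their Theorem 5 for independent random coefficients.

\begin{rem}[The assumptions are needed]
For $n=2$, let $Z_0,Z_1,Z_2$ be independent with arbitrary positive probability mass functions on $\N$. Then $(Z_0+Z_1,Z_0+Z_2)$ solves \eqref{model}, with $\epsilon_1=Z_1$ and $T_{12}(k)$ distributed as $Z_0$ given $Z_0+Z_2=k$, and symmetrically. So the rigidity starts at $n=3$.

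Some support condition is also needed. Let $f(k)$ be the integer whose digits in base 4 are the binary digits of $k$. Take any count pair $(X_1,X_3)$ and set $X_2=f(X_1)+2f(X_3)$. Both $X_1$ and $X_3$ are functions of $X_2$ that vanish at $0$, so \eqref{model} holds.
\end{rem}

\begin{rem}[An improper solution]
The proof leads to a family indexed by a parameter $q>0$, and it needs the finiteness of the total mass to exclude $q>1$. To see why, take $n=3$ and, for all sites,
\[
b(x)=\prod_{l=1}^x(2^l-1)^{-1},\qquad 1+S_k(u)=\prod_{l=0}^{k-1}(1+2^lu),
\]
so that $B(u)(1+S_y(u))=B(2^yu)$. Let $w(x,y,z)=\sum(-1)^{\mathrm{tr}(LMN)}$, summed over matrices $L,M,N$ with entries in $\mathbb F_2$ and sizes $y\times x$, $x\times z$, $z\times y$. This function is symmetric in $x,y,z$, and summing over $L$ and $N$ gives $w=\sum_M2^{y(x+z-\mathrm{rank}\,M)}$. The number of $M$ of rank $k$ is $([u^k](1+S_z))\,b(x-k)/b(x)$. It follows that $p=b(x)b(y)b(z)w$ satisfies \eqref{basic} at all three sites. These conditionals are thus those of a positive measure, but its mass is infinite by Step 5 of the proof.
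\end{rem}

\section{Characterization of non-singular solutions to the compound autoregressive model}

For model \eqref{car} we can do without full support. We assume only that $X$ is \emph{non-singular}, that is, not concentrated on an affine hyperplane. This excludes solutions such as $X_1=\dots=X_n$, whose common law is arbitrary.

\begin{lm}\label{reduce}
Let $X$ be a non-singular solution of \eqref{car}.

\noindent $i)$ $A_{ij}\equiv1$ if and only if $A_{ji}\equiv1$. Moreover, $A_{ij}(0)$ and $A_{ji}(0)$ are not both zero.

\noindent $ii)$ The support has a coordinatewise least element $m$, and $X-m$ solves a model \eqref{car} with the same $A_{ij}$.

\noindent $iii)$ The connected components of the graph are independent.

\noindent $iv)$ If $i\sim j$, each conditional law of $(X_i,X_j)$ given the other coordinates is either a point mass or non-singular, and at least one is non-singular.
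\end{lm}

\begin{proof}
The proof is in Appendix \ref{app2}.
\end{proof}

\subsection{The bivariate case}

\begin{thm}\label{two}
Let $(X_1,X_2)$ be a non-singular solution of \eqref{car} with $1\sim2$. Then $X_i=m_i+d_iN_i$ for some integers $m_i\ge0$ and $d_i\ge1$, where the pgf of $(N_1,N_2)$ is proportional to one of the following functions, with $\alpha,\beta\ge0$ and $\alpha+\beta>0$.

\smallskip
\noindent\textbf{Case} $i)$ \ $\exp(\alpha u+\beta v+\gamma uv)$, where $\gamma>0$.

\noindent\textbf{Case} $ii)$ \ $(1-\alpha u-\beta v-\gamma uv)^{-\delta}$, where $\delta>0$, $\alpha,\beta<1$ and $-\alpha\beta<\gamma<1-\alpha-\beta$.
\smallskip

\noindent With $\chi=0$ in Case $i)$ and $\chi=1$ in Case $ii)$, we have
\begin{equation}\label{mobius}
A_{12}(u)^{d_2}\propto\frac{\beta+\gamma u^{d_1}}{1-\chi\alpha u^{d_1}},\qquad
A_{21}(v)^{d_1}\propto\frac{\alpha+\gamma v^{d_2}}{1-\chi\beta v^{d_2}} .
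\end{equation}
The pair $(A_{12},A_{21})$ determines $d_1,d_2,\chi$ and $(\alpha,\beta,\gamma)$, the latter up to a common factor in Case $i)$. Conversely, every such $(N_1,N_2)$ is a non-singular solution.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{app3}.
\end{proof}

\begin{rem}
The laws in Theorem 2 of \citet{lusun} are those with $m_i=0$, $d_i=1$ and $\alpha\beta>0$. We do not claim the two functional forms as new, even without moments. For $n=2$, model \eqref{car} says that both coordinates are cuts of the natural exponential family generated by $X$ \citep{cuts}. This family is then diagonal, and diagonal families were classified by \citet{barlev}. We give a short direct proof because the next subsection needs the precise statement above. It uses a Riccati equation, as do \citet{darolles} and \citet{lusun}. It avoids moments by expanding the logarithm of the pgf at the origin, in the spirit of \citet{wolpert}.
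\end{rem}

\subsection{The higher-dimensional case}

\begin{exm}[Negative multinomial with binomial leaves]\label{leaves}
Split the sites into a core $J$, with $|J|\ge2$, and a possibly empty set of leaves, each attached to a different core site. Let $(N_i)_{i\in J}$ be negative multinomial with parameters $\delta$ and $(\theta_i)$. Given the core, let the leaves be independent, with $N_{i'}\sim Bin(N_i,\pi_i)$ for the leaf $i'$ of $i$, where $0<\pi_i<1$. If $i$ has no leaf, put $N_{i'}=0$ and $\pi_i=0$. As a function of the value $k_i$ at a core site, the joint probability is proportional to $(\delta)_{\sum_{j\in J}k_j}[\theta_i(1-\pi_i)]^{k_i}/(k_i-k_{i'})!$. Hence
\[
N_i\mid N_{-i}\ =_{(d)}\ N_{i'}+NB\Big(\delta+N_{i'}+\sum_{j\in J\setminus\{i\}}N_j,\ \theta_i(1-\pi_i)\Big),
\]
and $N$ is a non-singular solution of \eqref{car}.
\end{exm}

\begin{thm}\label{many}
Let $n\ge3$ and let the interaction graph be connected. Every non-singular solution of \eqref{car} has the form $X_i=m_i+d_iN_i$, where $m_i\ge0$ and $d_i\ge1$ are integers and $N$ is as in Example \ref{leaves}.
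\end{thm}

\begin{proof}
The proof is in Appendix \ref{app4}.
\end{proof}

\begin{rem}
Theorems \ref{two} and \ref{many} characterize the normalized vector $N$; we do not assert that every choice of $(m_i,d_i)$ gives a solution. They also identify the connected graphs that carry a non-singular solution: these are the complete graphs with at most one pendant site attached to each vertex. For instance, a path carries one if and only if it has at most four sites. For $n\ge3$, model \eqref{car} is strictly stronger than the diagonal property of \citet{barlev}. The common shock Poisson vector $(Z_0+Z_i)_{i\le3}$ has that property, but it is not a solution.
\end{rem}

\section{Existence for the linear conditional expectation model}

In view of this rigidity, it is natural to follow \citet{lusun} and prescribe only
\begin{equation}\label{lin}
\E[Y\mid X]=aX+b,\qquad \E[X\mid Y]=cY+d
\end{equation}
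for a count pair $(X,Y)$. Their Theorem 7 gives a bounded solution when $0<a,c<1$ and $b,d>0$. In their Section 5.3, they ask whether $ac<1$ suffices. It does, and the support can be taken full.

\begin{thm}\label{exist}
Let $a,b,c,d>0$. Model \eqref{lin} has a solution with support $\N^2$ and finite variances if and only if $ac<1$. In that case, the solution can be chosen with finite moments of all orders, and there are also non-singular bounded solutions.
\end{thm}

\begin{proof}
The proof is in Appendix \ref{app5}. It adapts the linear programming argument of \citet{lusun}, with their square grid replaced by suitable rectangles.
\end{proof}

\section{Conclusion}

The shortage of compatible conditional models for counts does not come from the choice of thinning operator, from linearity or from moment conditions. Under full support, adding independent non-negative contributions already forces a complete graph and, from three sites on, a negative multinomial structure. For random sums, giving up full support adds only binomial leaves and changes of origin and unit.

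A conditional model with full support on a sparse connected graph must therefore abandon the form \eqref{model}. Specifying only the conditional means is one option, and Theorem \ref{exist} shows that for two sites and positive coefficients it meets no constraint beyond $ac<1$. We have not determined the corresponding existence region for three or more sites.

\appendix
\section{Proofs}

\subsection{Proof of Theorem \ref{main}}\label{app1}

Sufficiency is Example \ref{nm}. Conversely, let $X$ be a solution with full support. By Lemma \ref{triangle}, the graph is complete. In Steps 1--6 we fix three sites $1,2,3$ and set the others to zero. Every statement remains valid when these three labels are permuted. Series are treated as formal power series.

\paragraph{Step 1: one function per site.}
Take $y=d_2$ and $z=d_3$ in \eqref{key}. By Lemma \ref{triangle}, $g_2=g_3=0$ and $h_{23}>0$. So $(1+h_{12})h_{13}=(1+h_{13})h_{12}$, that is,
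\[
h_{12}(x,d_2)=h_{13}(x,d_3)=:\phi_1(x),\qquad x\in\N .
\]
By \eqref{h}, it follows that $S_{12,d_2}=S_{13,d_3}=:S_1$. This series has order $d_1$; let $s_1>0$ be its leading coefficient. Also, $\phi_1(x)>0$ exactly when $x\ge d_1$. Define $\phi_i,S_i,s_i$ similarly for $i=2,3$. Since $\phi_i(d_i)=h_{ij}(d_i,d_j)=\phi_j(d_j)$, the number $\kappa=\phi_i(d_i)>0$ does not depend on $i$.

From now on we drop the index 1 from $B_1,b_1,S_1,s_1,\phi_1,d_1$. We put
\[
F_y=B(1+S_{12,y}),\qquad t_y=1+\phi_2(y),\qquad K\Big(\sum_xc_xu^x\Big)=\sum_x\phi(x)c_xu^x .
\]
Note that $[u^x]F_y=b(x)(1+h_{12}(x,y))$.

\paragraph{Step 2: the level $z=d_3$.}
By \eqref{basic} at site 1, the left side of \eqref{twoways} equals
\[
(1+h_{23})\,[u^x]\big((1+S_{13,z})F_y\big)/b(x).
\]
Comparing with the middle expression of \eqref{twoways} gives
\begin{equation}\label{level}
(1+h_{23})\,[u^x](S_{13,z}F_y)=(h_{13}+g_3)\,[u^x]F_y .
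\end{equation}
For $z=d_3$ we have $g_3=0$, so
\begin{equation}\label{eigen}
KF_y=t_y\,SF_y .
\end{equation}
For any $t$, the equation $KF=tSF$ has exactly one solution that agrees with $B$ below degree $d$. Indeed, its coefficients are $b(x)Q_{1,x}(t)$, where $Q_{1,x}=1$ for $x<d$ and
\[
\phi(x)b(x)Q_{1,x}(t)=t\sum_{k=d}^x\big([u^k]S\big)\,b(x-k)\,Q_{1,x-k}(t),\qquad x\ge d .
\]
By induction, $Q_{1,x}$ is a polynomial with non-negative coefficients and degree exactly $\lfloor x/d\rfloor$, and it vanishes at $0$ when $x\ge d$. It depends only on $B,S,\phi$. Since $F_y$ agrees with $B$ below degree $d$, we obtain, after permuting labels,
\begin{equation}\label{poly}
1+h_{ij}(x,y)=Q_{i,x}\big(1+\phi_j(y)\big),\qquad i\ne j .
\end{equation}
Taking $y=0$ shows that $Q_{i,x}(1)=1$.

Let $\mathcal W$ be the linear span of the $F_y$. Applied to $h_{21}$, eq.~\eqref{poly} says that $F_y=Q_{2,y}(1+K)B$. The $Q_{2,y}$ have all possible degrees, so $\mathcal W=\{P(K)B: P\text{ a polynomial}\}$. Thus $\mathcal W$ is stable under $K$. By \eqref{eigen}, it is also stable under multiplication by $S$.

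\paragraph{Step 3: the level $z=2d_3$.}
By Step 2, $Q_{3,2d_3}(t)=t(1-\sigma+\sigma t)$ for some $\sigma\in(0,1]$. Write $\psi=\phi_2(y)=t_y-1$. For $z=2d_3$, eq.~\eqref{poly} gives
\[
1+h_{23}=t_y(1+\sigma\psi),\qquad h_{13}=(1+\sigma)\phi(x)+\sigma\phi(x)^2 .
\]
The series $S_{31,x}$ and $S_{32,y}$ have order at least $d_3$. By \eqref{h}, their coefficients of $u^{d_3}$ are $b_3(d_3)\phi(x)$ and $b_3(d_3)\psi$. Hence $g_3=c\,\phi(x)\psi$, where $c=b_3(d_3)^2/b_3(2d_3)$. With $\tilde S=S_{13,2d_3}$, eq.~\eqref{level} becomes
\[
t_y(1+\sigma\psi)\tilde SF_y=(1+\sigma+c\psi+\sigma K)KF_y .
\]
Using \eqref{eigen} and dividing by $t_y$, we get
\[
(1+\sigma\psi)\tilde SF_y=(1+\sigma+c\psi+\sigma K)(SF_y).
\]
Let $\rho=1+\sigma+\sigma\kappa$. The coefficient of $u^d$ gives $(1+\sigma\psi)[u^d]\tilde S=(\rho+c\psi)s$. This holds for $\psi=0$ and for $\psi=\kappa$, so $c=\sigma\rho$. Therefore
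\begin{equation}\label{second}
(1+\sigma\psi)(\tilde S-\rho S)F_y=\sigma(K-\kappa)(SF_y).
\end{equation}
For $y=0$ and $y=d_2$, eq.~\eqref{eigen} reads $KB=SB$ and $K(B+SB)=(1+\kappa)(SB+S^2B)$. Hence $(K-\kappa)(SB)=(1+\kappa)S^2B$. Taking $y=0$ in \eqref{second} now shows that $\tilde S-\rho S=\sigma(1+\kappa)S^2$.

Put $q=\sigma(1+\kappa)>0$. Substituting back into \eqref{second}, we find
\[
(K-\kappa)(SF_y)=(1+\kappa)(1+\sigma\psi)S^2F_y=(1+\kappa-q+qt_y)S^2F_y .
\]
By \eqref{eigen}, $t_yS^2F_y=S\cdot KF_y$. By linearity, we arrive at the commutation relation
\begin{equation}\label{comm}
K(SF)=q\,S\cdot KF+\kappa SF+(1+\kappa-q)S^2F,\qquad F\in\mathcal W .
\end{equation}

\paragraph{Step 4: solving the relation.}
Let $\qn0=0$ and $\qn{k+1}=1+q\qn k=\qn k+q^k$. All the series $S^kB$ lie in $\mathcal W$. Starting from $KB=SB$, eq.~\eqref{comm} gives by induction
\[
K(S^kB)=\kappa\qn k\,S^kB+(1+\kappa\qn k)\,S^{k+1}B .
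\]
In terms of coefficients,
\[
(\phi(x)-\kappa\qn k)\,[u^x](S^kB)=(1+\kappa\qn k)\,[u^x](S^{k+1}B).
\]
Let $\nu=\lfloor x/d\rfloor$. Then $[u^x](S^\nu B)>0$ and $[u^x](S^{\nu+1}B)=0$. Taking $k=\nu$, and then iterating over $k$, we obtain
\begin{equation}\label{coef}
\phi(x)=\kappa\qn\nu,\qquad [u^x](S^kB)=b(x)\prod_{l=0}^{k-1}\frac{\kappa(\qn\nu-\qn l)}{1+\kappa\qn l}.
\end{equation}
The constant $q$ was defined from $Q_{3,2d_3}$, and it satisfies $\phi_1(2d_1)=\kappa(1+q)$. Exchanging sites 2 and 3 shows that $Q_{2,2d_2}$ defines the same constant. By symmetry, so does $Q_{1,2d_1}$.

Next, suppose that $F\in\mathcal W$ satisfies $KF=(1+\kappa\qn k)SF$, and let $\hat F=(1+q^kS)F$. By \eqref{comm},
\[
K\hat F=(1+\kappa\qn k+\kappa q^k)SF+q^k(1+\kappa+q\kappa\qn k)S^2F=(1+\kappa\qn{k+1})S\hat F .
\]
We start from $F=B$ and recall that $t_y=1+\kappa\qn{\lfloor y/d_2\rfloor}$. The uniqueness in Step 2 then identifies $F_y$. After permuting labels,
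\begin{equation}\label{product}
1+S_{ij,y}=\prod_{l=0}^{\lfloor y/d_j\rfloor-1}(1+q^lS_i).
\end{equation}

\paragraph{Step 5: $q=1$.}
Take $x=kd$ in \eqref{coef}, so that $[u^x](S^kB)=s^k$. Since $\qn k-\qn l=q^l\qn{k-l}$, we get
\[
b(kd)=s^kq^{-\binom k2}\prod_{l=0}^{k-1}\frac{1+\kappa\qn l}{\kappa(1+q\qn l)} .
\]
Each factor of the product is at least $\min(1/\kappa,1/q)$. So there is $\eta>0$ such that $b_i(kd_i)\ge\eta^kq^{-\binom k2}$ for $i=1,2,3$ and all $k$. The function $p$ is bounded by $1/\PP[X=0]$, which excludes $q<1$.

By \eqref{product}, $[u^{kd_i}](1+S_{ij,kd_j})\ge s_i^kq^{\binom k2}$. All the series in \eqref{basic} have non-negative coefficients, so applying it at site 2 and then at site 1 yields
\[
p(kd_1,kd_2,kd_3)\ \ge\ b_3(kd_3)\cdot s_2^kq^{\binom k2}\cdot s_1^kq^{\binom k2}\ \ge\ (\eta s_1s_2)^kq^{\binom k2}.
\]
This excludes $q>1$.

\paragraph{Step 6: the series $S$ and $B$.}
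Let $\delta=1/\kappa$. With $q=1$, eq.~\eqref{coef} reads $\frac{(\delta)_k}{k!}[u^x](S^kB)=\binom\nu k b(x)$. Multiply by $(v-1)^ku^x$ and sum over $k$ and $x$:
\[
B\,(1+S-vS)^{-\delta}=\sum_{\nu\ge0}v^\nu u^{\nu d}P_\nu(u),\qquad P_\nu(u):=\sum_{r=0}^{d-1}b(\nu d+r)u^r .
\]
Comparing powers of $v$, we get
\[
P_0=B(1+S)^{-\delta},\qquad P_\nu=\frac{(\delta)_\nu}{\nu!}\,P_0\,\zeta^\nu,\qquad\text{where }\ \zeta=\frac{S}{u^d(1+S)} .
\]
Thus $\zeta=P_1/(\delta P_0)$ is a rational function. Since $P_0\zeta^\nu$ is a polynomial for every $\nu$, $\zeta$ has no pole in $\mathbb C$, so it is a polynomial. Since all the $P_\nu$ have degree $d-1$, $\zeta$ is a constant, namely $\theta_1:=s>0$. We conclude that
\[
1+S=(1-\theta_1u^d)^{-1},\qquad B=P_0(u)\,(1-\theta_1u^d)^{-\delta}.
\]
Together with \eqref{product}, this is \eqref{operators} for the three sites, where the pgf of $R_1$ is proportional to $P_0$.

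\paragraph{Step 7: all the sites.}
The constants $d_i$, $\theta_i$ and $\kappa$ can be read from any one edge at $i$, and any two edges at $i$ lie in a common triangle. So these constants do not depend on the triangle, and \eqref{operators} holds for all $i\ne j$. Write $x_i=d_ik_i+r_i$ with $0\le r_i<d_i$. Then \eqref{brookeq} gives
\[
p(x)=(\delta)_{k_1+\dots+k_n}\prod_{i}b_i(r_i)\frac{\theta_i^{k_i}}{k_i!}.
\]
This is summable only if $\sum_i\theta_i<1$, and it is then proportional to the law in Example \ref{nm}. \qed

\subsection{Proof of Lemma \ref{reduce}}\label{app2}

Consider the tilted law $\PP^*[X=x]\propto2^{-(x_1+\dots+x_n)}\PP[X=x]$. It has the same support as $X$ and finite moments of all orders. It solves \eqref{car} with $A_{ij}(u)$ replaced by $A_{ij}(u/2)/A_{ij}(1/2)$, and likewise for $H_i$. Let $M_{ij}$ be the mean of this tilted pgf and let $L_{ij}=\ord A_{ij}$, with $M_{ii}=L_{ii}=0$. Then $0\le L_{ij}\le M_{ij}$, and $M_{ij}=0$ if and only if $A_{ij}\equiv1$.

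Let $\Sigma$ be the covariance matrix under $\PP^*$, which is positive definite. As in the proof of Theorem 9 of \citet{lusun}, the residual $X_i-\E^*[X_i\mid X_{-i}]$ is uncorrelated with $X_{-i}$. Hence $(I-M)\Sigma=D$, the diagonal matrix of residual variances. These variances are positive by non-singularity. So $D^{-1}(I-M)=\Sigma^{-1}$ is symmetric positive definite.

\medskip
\noindent $i)$ By symmetry of this matrix, $M_{ij}=0$ if and only if $M_{ji}=0$. Its $2\times2$ principal minors give $L_{ij}L_{ji}\le M_{ij}M_{ji}<1$, so one of the integers $L_{ij},L_{ji}$ is zero.

\medskip
\noindent $ii)$ The eigenvalues of $I-M=D\Sigma^{-1}$ are positive. The spectral radius of the non-negative matrix $M$ is one of its eigenvalues, so it is less than 1. Hence $(I-L)^{-1}=\sum_kL^k$ exists and has non-negative entries.

Let $\ell_i=\ord H_i$. The least possible value of $X_i$ given $x_{-i}$ is $(\ell+Lx)_i$. Every support point therefore satisfies $x\ge\ell+Lx$, and so $x\ge m:=(I-L)^{-1}\ell$. Lowering $x_i$ to $(\ell+Lx)_i$ keeps $x$ in the support. Repeating this cyclically over $i$, we reach a fixed point after finitely many steps, and it must be $m$. Finally, $X-m$ solves \eqref{car} with innovation pgf's $u^{-m_i}H_i\prod_{j\ne i}A_{ij}^{m_j}$. These are pgf's because $m_i=(\ell+Lm)_i$.

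\medskip
\noindent $iii)$ Let $J$ be a component. Lowering only the coordinates in $J$ leads from a support point $(x_J,x_{J^c})$ to $(m_J,x_{J^c})$. The moves, and the ratios of conditional probabilities along them, depend only on $x_J$. So
\[
\PP[X=(x_J,x_{J^c})]=f(x_J)\,\PP[X=(m_J,x_{J^c})]
\]
for some positive function $f$. Running the moves backwards shows that this formula holds for every pair of possible values of $X_J$ and $X_{J^c}$. This is independence.

\medskip
\noindent $iv)$ Under $\PP^*$ and given the other coordinates, $\mathrm{Cov}(X_i,X_j)=M_{ij}\mathbb V[X_j]=M_{ji}\mathbb V[X_i]$, with $M_{ij},M_{ji}>0$. Either both variances vanish, or the squared correlation is $M_{ij}M_{ji}<1$. The first case cannot always occur, since $D_{ii}>0$. Tilting does not change supports, so the claim follows. \qed

\subsection{Proof of Theorem \ref{two}}\label{app3}

Write $A=A_{12}$ and $C=A_{21}$. By Lemma \ref{reduce}, both are non-constant functions, and we may assume that $m=0$ and $C(0)>0$. Let $G$ be the joint pgf and $G_1,G_2$ the marginal ones. Then
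\begin{equation}\label{joint}
G(u,v)=H_1(u)\,G_2(vA(u))=H_2(v)\,G_1(uC(v)).
\end{equation}
The four factors have positive constant terms, so we can take formal logarithms.

Write $C(v)=C(0)e^{g(v)}$ with $g(v)=\sum_{k\ge l}g_kv^k$, $l\ge1$ and $g_l>0$. Let $\vartheta=u\,\mathrm d/\mathrm du$ and $\mu(u)=\vartheta\log G_1(C(0)u)$. The series $\mu$ has a finite order $d\ge1$ and a positive leading coefficient. We have
\[
\log G_1(uC(v))=\log G_1(C(0)u)+g(v)\,\mu+\tfrac12g(v)^2\,\vartheta\mu+\cdots .
\]
Let $\omega_k=[v^k]\log G_2$ and $c_k=[v^k]\log H_2$. The coefficients of $v^l$ and $v^{2l}$ in the logarithm of \eqref{joint} give
\[
\omega_lA^l=c_l+g_l\mu,\qquad \omega_{2l}A^{2l}=c_{2l}+g_{2l}\mu+\tfrac12g_l^2\,\vartheta\mu .
\]
The first equation shows that $\omega_l\ne0$. Eliminating $A^l$ gives a Riccati equation $\vartheta\mu=k_0+k_1\mu+k_2\mu^2$, and its lowest order terms give $k_0=0$ and $k_1=d$. Then $\vartheta(1/\mu)=-d/\mu-k_2$, so $1/\mu$ is a linear combination of $u^{-d}$ and $1$. With $U=u^d$ and $V=v^l$, we obtain
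\[
\mu=\frac{\lambda U}{1-\alpha_0U},\qquad A^l=a_0+\frac{a_1U}{1-\alpha_0U},
\]
where $\lambda>0$ and $a_1\ne0$. As $A^l$ is a pgf, $a_0\ge0$, $a_1>0$ and $0\le\alpha_0<1$.

\paragraph{The case $\alpha_0>0$.}
Put $\alpha=\alpha_0$ and $\delta=\lambda/(d\alpha)$. Integrating $\mu$, we get $G\propto H_2(v)(1-\alpha Ue^{dg(v)})^{-\delta}$ and $H_1\propto G(u,0)\propto(1-\alpha U)^{-\delta}$. By \eqref{joint},
\[
G_2(vA)^{-1/\delta}\propto H_2(v)^{-1/\delta}\Big(1-(e^{dg(v)}-1)\frac{\alpha U}{1-\alpha U}\Big).
\]
On the right, the coefficient of $v^k$ is a linear combination of $1$ and $A^l$. On the left, it is a multiple of $A^k$. The powers of $A$ are linearly independent, so only $k=0$ and $k=l$ occur. Thus $G_2\propto(1-\xi V)^{-\delta}$, with $\xi>0$ because $G_2$ is a non-constant pgf. Define $\beta$ and $\gamma$ by
\begin{equation}\label{expand}
\xi A^l=\frac{\beta+\gamma U}{1-\alpha U}=\beta+\frac{(\gamma+\alpha\beta)U}{1-\alpha U}.
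\end{equation}
Then $\beta\ge0$, $\gamma>-\alpha\beta$ and $G\propto(1-\alpha U-\beta V-\gamma UV)^{-\delta}$. Finally, $\beta<\xi=(\beta+\gamma)/(1-\alpha)<1$ gives the remaining constraints of Case $ii)$.

\paragraph{The case $\alpha_0=0$.}
Put $\alpha=\lambda/d$. Now $G\propto H_2(v)\exp(\alpha Ue^{dg(v)})$ and $H_1\propto e^{\alpha U}$. The same argument, applied to $\log G_2(vA)$, gives $G_2\propto e^{\xi V}$ with $\xi>0$. Writing $\xi A^l=\beta+\gamma U$, we obtain Case $i)$.

\paragraph{The remaining claims.}
In both cases $d_1=d$ and $d_2=l$. The first formula in \eqref{mobius} has been shown. The second follows by dividing the conditional pgf's of $X_2$ given $X_1=d_1$ and given $X_1=0$.

The integers $l$ and $d$ are the least positive exponents in $C$ and in $A^l$, so they are determined by $(A,C)$. The fractions in \eqref{mobius} are irreducible because $\gamma+\chi\alpha\beta>0$. Since $\alpha>0$, they determine $\chi$ and $(\alpha,\beta,\gamma)$ as stated.

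Conversely, expand the pgf of $N$ in powers of $v$. The conditional pgf of $N_1$ given $N_2=y$ is proportional to $e^{\alpha u}(\beta+\gamma u)^y$ in Case $i)$, and to $(1-\alpha u)^{-\delta}[(\beta+\gamma u)/(1-\alpha u)]^y$ in Case $ii)$. By the last expression in \eqref{expand}, all coefficients are non-negative, and the stated constraints make the total mass finite. The same holds with the sites exchanged, so $N$ solves \eqref{car}. If, say, $\alpha>0$, the support contains $(0,0)$, $(1,0)$ and $(1,1)$, so $N$ is non-singular. \qed

\subsection{Proof of Theorem \ref{many}}\label{app4}

By Lemma \ref{reduce}, we may assume that $m=0$.

\paragraph{Step 1: an edge and a third site.}
Let $1\sim2$. Given a possible value $z$ of the other coordinates, $(X_1,X_2)$ solves a bivariate model with the same $A_{12},A_{21}$ and with innovation pgf's $H_i\prod_{k\ge3}A_{ik}^{z_k}$. By Lemma \ref{reduce} $iv)$ and Theorem \ref{two}, eq.~\eqref{mobius} holds on this edge. Moreover, the conditional pgf of $(X_1,X_2)$ is proportional to
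\[
u^{m_1(z)}v^{m_2(z)}\Phi(u,v)^{\delta(z)},\qquad\delta(z)\ge0,
\]
where $\delta(z)=0$ corresponds to a point mass. With $U=u^{d_1}$ and $V=v^{d_2}$, the function $\Phi$ is either $\exp(\alpha U+\beta V+\gamma UV)$ or $(1-\alpha U-\beta V-\gamma UV)^{-1}$, and it does not depend on $z$. Conditioning further on $X_2=m_2(z)$, or on $X_1=m_1(z)$, gives
\begin{equation}\label{slice}
\begin{aligned}
H_1A_{12}^{m_2(z)}\prod_{k\ge3}A_{1k}^{z_k}&\propto u^{m_1(z)}\Phi(u,0)^{\delta(z)},\\
H_2A_{21}^{m_1(z)}\prod_{k\ge3}A_{2k}^{z_k}&\propto v^{m_2(z)}\Phi(0,v)^{\delta(z)} .
\end{aligned}
\end{equation}
Fix $k\ge3$. By non-singularity, the unit vector of site $k$ is a finite linear combination of possible values of $z$, with weights that sum to zero. Take this combination of the logarithms of \eqref{slice} on $(0,1)$. We get real numbers $r,s,\tau$ such that
\begin{equation}\label{third}
A_{1k}\propto u^rA_{12}^{-s}\,\Phi(u,0)^\tau,\qquad A_{2k}\propto v^sA_{21}^{-r}\,\Phi(0,v)^\tau .
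\end{equation}
By \eqref{mobius}, every function $uA_{ij}'(u)/A_{ij}(u)$ is rational and bounded at infinity. In Case $i)$, the corresponding functions for $\Phi(u,0)$ and $\Phi(0,v)$ are $d_1\alpha U$ and $d_2\beta V$, and at least one of them is unbounded. Hence $\tau=0$ if the edge $\{1,2\}$ is in Case $i)$.

\paragraph{Step 2: leaves.}
Call $j$ a \emph{leaf} of $i$ if $A_{ij}(0)=0$. Suppose that 2 is a leaf of 1. Then $\beta=0$ and $\Phi(0,v)=1$, while $A_{21}$ is strictly increasing with $A_{21}(0)>0$. The second relation in \eqref{third} gives $s=\ord A_{2k}\ge0$. Since $v^{-s}A_{2k}(v)$ is then non-decreasing, it also gives $r\le0$. The first relation gives $r-s\ord A_{12}=\ord A_{1k}\ge0$. Hence $r=s=0$, and
\begin{equation}\label{power}
A_{1k}\propto\Phi(u,0)^\tau,\qquad A_{2k}\propto\Phi(0,v)^\tau .
\end{equation}
In particular, $A_{2k}\equiv1$ and $A_{1k}(0)>0$ for every $k\ge3$. So a leaf has exactly one neighbor, that neighbor is not a leaf, and no site has two leaves. Let $J$ be the set of sites that are not leaves. It is connected, and $|J|\ge2$ because $n\ge3$.

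\paragraph{Step 3: the core.}
Let $1,2,k\in J$ with $1\sim2$. All the pgf's in \eqref{third} are positive at $0$, so $r=s=0$ and \eqref{power} holds again. Now $\alpha,\beta>0$, so $k$ is a neighbor of both 1 and 2 or of neither. Hence $J$ is complete.

Next, let $\{1,2\}$ be any edge with $1\in J$, and let $k\in J\setminus\{1,2\}$. Then \eqref{power} holds, and $\tau>0$ because $A_{1k}$ is strictly increasing. So the edge $\{1,2\}$ is in Case $ii)$, and $A_{1k}\propto(1-\alpha u^{d_1})^{-\tau}$. Compare the poles and residues of the logarithmic derivative of this function with those given by \eqref{mobius} for the edge $\{1,k\}$. We find that $\{1,k\}$ is in Case $ii)$, that its parameter $\gamma$ is zero, and that it assigns the same pair $(d_1,\alpha)$ to site 1 as $\{1,2\}$ does.

Every edge within $J$ meets another edge. Also, of two edges that meet, at least one lies within $J$. We conclude that there are constants $d_i$ and $\alpha_i>0$ such that
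\[
A_{ij}\propto(1-\alpha_iu^{d_i})^{-1/d_j},\qquad i\ne j\ \text{ in } J.
\]
If $i$ has a leaf $i'$, eq.~\eqref{mobius} gives $A_{i'i}^{d_i}\propto1+\rho_iu^{d_{i'}}$ with $\rho_i>0$. Finally, take $z=0$ in \eqref{slice}, so that $m_1(0)=m_2(0)=0$. This shows that $H_{i'}\equiv1$ for every leaf, and that $H_i\propto(1-\alpha_iu^{d_i})^{-\delta}$ for $i\in J$, with a common $\delta\ge0$.

\paragraph{Step 4: the joint law.}
Start from $0$, fill in the coordinates in $J$ one at a time, and then fill in the leaves. Each conditional law used along the way is known from Step 3 and gives positive mass to $0$. It follows that $X_i=d_iN_i$ with $N$ integer valued, and that
\[
\PP[N=k]\propto(\delta)_{\sum_{i\in J}k_i}\prod_{i\in J}\frac{\alpha_i^{k_i}}{k_i!}\ \prod_{i\text{ with a leaf}}\binom{k_i}{k_{i'}}\rho_i^{k_{i'}} .
\]
Non-singularity gives $\delta>0$. Put $\theta_i=\alpha_i(1+\rho_i)$ and $\pi_i=\rho_i/(1+\rho_i)$, with $\rho_i=0$ if $i$ has no leaf. Summability gives $\sum_{i\in J}\theta_i<1$, and $N$ is as in Example \ref{leaves}. \qed

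\subsection{Proof of Theorem \ref{exist}}\label{app5}

A solution with finite variances satisfies $\mathrm{Cov}(X,Y)=a\mathbb V[X]=c\mathbb V[Y]$. So $ac$ is the squared correlation \citep[Lemma 3]{lusun}, which is less than 1 under full support.

Conversely, let $ac<1$. Fix $\lambda\in(a,1/c)$ and put $N=\lfloor\lambda M\rfloor$. For every large integer $M$,
\[
aM+b<N,\qquad cN+d<M,\qquad aM>1,\qquad cN>1 .
\]
On $\{0,\dots,M\}\times\{0,\dots,N\}$, let $r(x,y)=y-ax-b$ and $s(x,y)=x-cy-d$. Then
\[
r(x,0)<0<r(x,N),\qquad s(0,y)<0<s(M,y)\qquad\text{for all }x,y .
\]
Model \eqref{lin} on this rectangle is the homogeneous linear system
\[
\sum_yr(x,y)p_{xy}=0\ \text{ for all }x,\qquad \sum_xs(x,y)p_{xy}=0\ \text{ for all }y .
\]
By the lemma of \citet{stiemke}, a system $\Gamma p=0$ has a solution with all entries positive unless some vector $\Gamma^{\top}w$ is non-negative and non-zero. It thus suffices to prove that
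\begin{equation}\label{dual}
f(x)r(x,y)+g(y)s(x,y)\ge0\quad\text{for all }x,y
\end{equation}
implies $f=g=0$.

Choose an integer $y^*$ with $b<y^*<aM+b$, and suppose that $f(0)<0$. For $y\in\{y^*,N\}$ we have $r(0,y)>0$, so \eqref{dual} at $(0,y)$ gives $g(y)<0$. Then \eqref{dual} at $(M,y)$ gives $f(M)r(M,y)>0$ for both values of $y$. This is impossible, since $r(M,y^*)<0<r(M,N)$. Hence $f(0)\ge0$, and $g(0)\ge0$ by symmetry.

At $(0,0)$, eq.~\eqref{dual} now forces $f(0)=g(0)=0$. At $(x,0)$ and $(0,y)$, it then gives $f\le0$ and $g\le0$. At $(M,N)$, it forces $f(M)=g(N)=0$. At $(x,N)$ and $(M,y)$, it finally gives $f\ge0$ and $g\ge0$. So $f=g=0$.

For every large $M$, we have thus found a solution whose support is the whole rectangle. Since the equations are linear in $p$, the mixture of these solutions with weights proportional to $2^{-M}$ is again a solution. Its support is $\N^2$. Its moments are all finite, because $X+Y\le(1+\lambda)M$ under the $M$-th component. \qed

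\end{document}
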